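# Timely Coded Regression below the Lagrange Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A deadline-constrained coded computing service encodes its dataset once and then answers an unbounded stream of requests. The LEA strategy of Yang, Pedarsani and Avestimehr uses Lagrange coding, which needs $2k-1$ worker results to recover the least-squares terms $X_j^\top X_jw$ of $k$ data chunks. We ask how far this number can be lowered if the encoder is an arbitrary function of the data, while the workers do the same computation and the master still decodes by fixed linear combinations.

The answer depends on the shape $s\times q$ of a chunk. For $s\ge q$, exactly $k$ results are needed. For $s<q$, every scheme that has sufficiently many coded chunks and works on a set of datasets of positive measure needs at least
$$K_0=2k-1-\left\lfloor\frac{(k-1)(s-1)}{q}\right\rfloor$$
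results. Our *Rotate-and-Interpolate (RAI)* strategy needs at most $K_0+1$ for almost every complex dataset. For almost every real dataset we give an explicit scheme that needs about $(3-2s/q)k$ results, and we find the exact threshold for cross-product requests. On the network of the first simulation scenario of Yang et al., whose chunks are square, the timely throughput rises from at most $0.5$ to more than $0.94$.

## 1 Introduction

Yang, Pedarsani and Avestimehr [1] study coded computing with deadlines on workers whose speeds follow unknown two-state Markov chains. Their Lagrange Estimate-and-Allocate (LEA) strategy separates coding from scheduling. The code fixes a *recovery threshold*, a number of results that always suffices for decoding. The scheduler then maximizes the probability that this many results arrive in time. Their coding example and their simulations use least-squares gradients, for which the Lagrange threshold is $2k-1$.

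The optimality of this threshold comes from [2], where encoders are linear. In the setting of [1] there is little reason for that restriction. Encoding happens once, so its cost does not affect long-run throughput. Nor does a nonlinear encoder make the problem trivial, because it must act before the requests are known. We therefore ask for the best threshold under arbitrary encoders, when the requests are known to be least-squares gradients.

Such a request sees a chunk $X_j$ only through its Gram matrix $X_j^\top X_j$. The master may thus rotate each chunk before interpolating, and try to choose rotations that lower the degree of the interpolant. There are two difficulties. The rotations must solve a large nonlinear system, and counting unknowns does not prove that a solution exists. A converse must also cover encoders with no regularity and decoders unrelated to polynomials.

Our main contribution is to resolve both difficulties over $\mathbb C$. The table lists all our results, with $\tau=\lfloor (k-1)s/q\rfloor$. Decoders are linear and independent of the data throughout. For $s<q$, the lower bounds require sufficiently many coded chunks, and the schemes work for almost every dataset.

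| Request | Shape | Field | Lower bound | Achieved |
|---|---|---|---|---|
| $X^\top Xw$ | $s\ge q$ | $\mathbb R$ or $\mathbb C$ | $k$ | $k$ |
| $X^\top Xw$ | $s<q$ | $\mathbb C$ | $K_0$ | $K_0$ if $K_0$ is odd, otherwise $K_0+1$ |
| $X^\top Xw$ | $s<q$ | $\mathbb R$ | $K_0$ | $\min\{2k-1,\ 3k-1-2\tau\}$ |
| $A^\top Bw$ | $s<q$ | $\mathbb R$ or $\mathbb C$ | $2k-1-\tau$ | $2k-1-\tau$ |

For example, $50$ complex chunks of size $500\times1000$ have optimal threshold exactly $75$, whereas Lagrange coding needs $99$.

To prove the lower bound, we show that any sufficiently long code contains a curve of low-rank matrices. Zooming in on this curve turns it into a polynomial curve, and we count the parameters of those. To prove achievability, we express the obstruction to finding the rotations as a polynomial identity, and show that it has no nonzero solution in general.

### 1.1 Related Prior Work

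Two bodies of work are relevant.

**Coded Computing.** Lagrange coding [2] and cross subspace alignment [4] attain the threshold $2k-1$ for a batch of $k$ matrix products, with one product per worker. Rook codes [5] aim at cheaper encoding. Polynomially coded regression [3] computes the sum of least-squares gradients and is shown there to be optimal within a factor of two. All these encoders are linear. Cut-set converses, such as those in [6, 7], can cover nonlinear encoders but leave gaps of about a factor of two. We know of no earlier determination of the batch threshold under nonlinear encoding as a function of chunk shape. Our codes pay for their gain by serving one family of requests, whereas a Lagrange code serves all polynomials.

**Matrix Polynomials and Rational Curves.** Generic matrix polynomials of bounded rank are described in [8], and symmetric ones of odd grade in [9]. Our parameter counts for such polynomials belong to this line of work. We derive them from a standard deformation argument for rational curves [10]. The degeneration of a curve to a rational normal curve is classical, as is the replacement of a sum of Gram matrices by its square root. The main new steps are the reduction of arbitrary codes to polynomial ones (Lemma 4.2) and the existence of the rotations (Theorem 5.1).

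## 2 System Model

### 2.1 Computation Model

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The dataset consists of $k\ge2$ chunks $X_1,\dots,X_k\in\mathbb F^{s\times q}$. In each round a vector $w\in\mathbb F^q$ arrives, and the master must obtain $f_w(X_j)$ for every $j$, where
$$f_w(X)=X^\top Xw .$$
Transposes are never conjugated, so $f_w$ is a quadratic polynomial. A label vector can be included as an extra column of $X$.

Each of $n$ workers stores $r$ coded chunks, and we put $N=nr$. A *coding scheme* on a set $\mathcal D$ of datasets consists of arbitrary functions $g_v:\mathcal D\to\mathbb F^{s\times q}$ for $v\in[N]$. The coded chunks are $\tilde X_v=g_v(X_1,\dots,X_k)$, and a *result* is a vector $f_w(\tilde X_v)$.

A set $S\subseteq[N]$ is *decodable* if there are scalars $\lambda_{j,v}$ such that
$$f_w(X_j)=\sum_{v\in S}\lambda_{j,v}f_w(\tilde X_v)$$
for all $j$, all $w$ and all datasets in $\mathcal D$. As in Lagrange decoding, the scalars depend on $S$ but not on the dataset or the request.

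**Example.** Let $k=2$, and let the chunks be real and square. Store $X_1$, $X_2$ and $(X_1^\top X_1+X_2^\top X_2)^{1/2}$. The third result is the sum of the first two, so any two results are decodable. A Lagrange code has threshold three.

### 2.2 Network Model

We use the network of [1]. The workers follow independent stationary two-state Markov chains, with unknown transition probabilities in $(0,1)$. By the deadline, a good worker can compute $\ell_g\le r$ results and a bad worker can compute $\ell_b<\ell_g$. The master assigns loads knowing only past states. A worker delivers its whole load if it finishes in time, and nothing otherwise. The *timely throughput* is the long-run fraction of rounds in which the delivered set is decodable.

### 2.3 Problem Formulation

**Definition 2.1.** A scheme is *$K$-recoverable* if every set of $K$ results is decodable. The *optimal recovery threshold* $K^*_{\mathbb F}$ is the least $K$ such that, for every $N\ge K$, there is a $K$-recoverable scheme on a set of full Lebesgue measure.

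Some requirement on $N$ is needed, since storing the data uncoded gives $K=N=k$.

We call $\mathcal D$ *Zariski dense* if no nonzero polynomial vanishes on it. Every set of positive measure, real or complex, has this property.

**Problem Statement.** Determine $K^*_{\mathbb F}$ as a function of $k$, $s$ and $q$.

## 3 Rotate-and-Interpolate (RAI) Strategy

### 3.1 Data Encoding in RAI

Consider first seven chunks of size $2\times3$. Their Lagrange interpolant has degree six, and its leading coefficient has six entries. Rotating the chunks in the plane gives six relative angles. If these angles can cancel the leading coefficient, the degree falls to five and the threshold falls from $13$ to $11$. We will see that complex angles almost always can, and that $11$ is optimal.

In general, fix the nodes $\beta_j=j$ and $\alpha_v=k+v$, and let $c_j=\prod_{l\ne j}(\beta_j-\beta_l)^{-1}$. We use Reed–Solomon duality: the spaces
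$$\{(P(\beta_j))_j:\deg P\le k-1-t\}\quad\text{and}\quad\{(c_jY(\beta_j))_j:\deg Y\le t-1\}\tag{1}$$
are orthogonal complements in $\mathbb F^k$. The encoding has two cases.

**(1) $s\ge q$.** Choose $\tilde X_v$ with
$$\tilde X_v^\top\tilde X_v=\sum_{j=1}^k v^{j-1}X_j^\top X_j .$$
Over $\mathbb R$ the right side is positive semidefinite, and over $\mathbb C$ it is symmetric, so such a factor exists. Any $k$ results form an invertible Vandermonde system. The scheme is therefore $k$-recoverable on all datasets.

**(2) $s<q$.** Put
$$t=\left\lfloor\frac{(k-1)(s-1)}{2q}\right\rfloor,\qquad e=k-1-t .$$
Find $s\times s$ matrices $O_j$ with $O_j^\top O_j=I$ and
$$\sum_{j=1}^kc_j\beta_j^{\,l}\,O_jX_j=0\qquad(0\le l<t).\tag{2}$$
By (1), there is then a matrix polynomial $U(z)$ of degree at most $e$ with $U(\beta_j)=O_jX_j$. Store $\tilde X_v=U(\alpha_v)$.

The results are values of $U(z)^\top U(z)w$. This polynomial has degree at most $2e$ and equals $f_w(X_j)$ at $\beta_j$. On the datasets for which (2) is solvable, the scheme is thus $K_{\rm RAI}$-recoverable, where
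$$K_{\rm RAI}=2k-1-2t .$$
This is the least odd integer that is at least $K_0$.

### 3.2 Load Allocation in RAI

Let $R(K)$ be the largest timely throughput when a round counts as a success exactly if $K$ or more results arrive in time. The Estimate-and-Allocate algorithm attains $R(K)$ almost surely [1, Sections 4–5]; its analysis uses the code only through $K$. RAI runs this algorithm unchanged with the threshold of Section 3.1. Storage, the work per result and the size of a result are the same as in LEA over the same field.

## 4 Lower Bound on the Recovery Threshold

Throughout this section $s<q$, and dimensions are complex dimensions. The symmetric $q\times q$ matrices of rank at most $\rho$ form an irreducible variety of dimension
$$D_\rho=\rho q-\rho(\rho-1)/2 .$$
Every such matrix with $\rho=s$ is a Gram matrix of a complex chunk. Hence, if $\mathcal D$ is Zariski dense, the tuples $(X_j^\top X_j)_{j\le k}$ arising from $\mathcal D$ have Zariski closure of dimension $kD_s$.

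### 4.1 Decoding by Interpolation

A scheme is *of interpolation type* with threshold $K$ if it has fixed distinct nodes $\alpha_v,\beta_j$ with the following property. For each dataset, some symmetric matrix polynomial $M(z)$ of degree less than $K$ satisfies $M(\alpha_v)=\tilde X_v^\top\tilde X_v$ and $M(\beta_j)=X_j^\top X_j$. Lagrange coding and case (2) of RAI are of this type. The next lemma, proved in Appendix B, limits how many parameters $M$ can carry.

**Lemma 4.1.**

(a) Fix $N\ge4Kq/(q-s)$ distinct points. The symmetric $q\times q$ matrix polynomials of degree less than $K$ that have rank at most $s$ at these points form a set of dimension at most $D_s+(K-1)sq/2$.

(b) The $q\times q$ matrix polynomials, not necessarily symmetric, of degree less than $K$ that have rank at most $s$ everywhere form a set of dimension at most $s(2q-s)+(K-1)sq$.

### 4.2 Arbitrary Linear Decoders

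Let $\mathcal P_K$ be the set of symmetric matrix polynomials of degree less than $K$ that have rank at most $s$ everywhere. We show that no sufficiently long code carries more parameters than $\mathcal P_K$.

**Lemma 4.2.** If a $K$-recoverable scheme on a Zariski dense set has $N>(K-1)(s+1)^K$, then $kD_s\le\dim\mathcal P_K$.

*Proof.* View $G_j=X_j^\top X_j$ and $M_v=\tilde X_v^\top\tilde X_v$ as vectors in the complex vector space of all symmetric-matrix-valued functions on $\mathcal D$. Since decoding works for every $w$, the span of any $K$ of the $M_v$ contains every $G_j$.

*Step 1: an irreducible family of low-rank matrices.* No $K+1$ of the $M_v$ are linearly independent. Otherwise $G_1\neq0$ would have a unique expansion in them, and each coefficient would vanish because any one vector can be omitted. So the span $\Lambda$ of all the $M_v$ has dimension at most $K$.

Let
$$\mathcal Z=\{B\in\Lambda:\ \operatorname{rank}B(X)\le s\text{ for every dataset }X\in\mathcal D\}.$$
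This set is cut out by minors, which are polynomials of degree $s+1$ on $\Lambda$. By Bézout's inequality [11], a subset of $\mathbb C^K$ defined by polynomials of degree at most $s+1$ has at most $(s+1)^K$ irreducible components. Every $M_v$ lies in $\mathcal Z$, so some component $\mathcal Z_0$ contains $M_v$ for $K$ indices $v$. Its span $\Lambda_0$ contains every $G_j$. Put $K'=\dim\Lambda_0\le K$.

*Step 2: a spanning curve.* Take a connected holomorphic chart at a smooth point of $\mathcal Z_0$. Its image is Zariski dense in $\mathcal Z_0$, so it contains a basis of $\Lambda_0$. By Weierstrass approximation, a polynomial path in the chart passes arbitrarily close to these basis points. This gives a holomorphic map $B(z)$, from a connected open subset of $\mathbb C$ into $\mathcal Z_0$, whose image spans $\Lambda_0$.

The coordinates of $B$ are linearly independent, so their Wronskian is nonzero at some point, which we translate to $0$. The first $K'$ Taylor coefficients $B_0,\dots,B_{K'-1}$ then form a basis of $\Lambda_0$. On a disc around $0$,
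$$B(z)=\sum_{a<K'}u_a(z)B_a,\qquad u_a(z)=z^a+O(z^{K'}).$$

*Step 3: zooming in.* For $0<\epsilon\le1$, let $\mathcal M_\epsilon$ be the set of tuples $(C_a)_{a<K'}$ of symmetric matrices such that
$$\operatorname{rank}\sum_{a<K'}\epsilon^{-a}u_a(\epsilon z)\,C_a\le s$$
whenever $\epsilon z$ lies in the disc. These sets are algebraic cones, and rescaling the $C_a$ identifies them with one another.

Each dataset $X$ gives a point $(B_a(X))_a\in\mathcal M_1$. Since $G_j\in\Lambda_0$, the tuple $(G_j(X))_j$ is the image of that point under a fixed linear map. Therefore $\dim\mathcal M_\epsilon\ge kD_s$.

Identify $\mathcal P_{K'}$ with its cone of coefficient tuples. Choose a linear subspace $H$ of codimension $\dim\mathcal P_{K'}$ that meets this cone only at $0$. If $kD_s>\dim\mathcal P_{K'}$, then every $H\cap\mathcal M_\epsilon$ contains a unit vector. As $\epsilon\to0$, we have $\epsilon^{-a}u_a(\epsilon z)\to z^a$ for each $z$. A limit point of these unit vectors thus lies in $H\cap\mathcal P_{K'}$, a contradiction. Hence $kD_s\le\dim\mathcal P_{K'}\le\dim\mathcal P_K$. ∎

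**Theorem 4.3.** Let $s<q$, and consider a $K$-recoverable scheme over $\mathbb R$ or $\mathbb C$ on a Zariski dense set. Then $K\ge K_0$ if either of the following holds:

1. $N>(K-1)(s+1)^K$;
2. the scheme is of interpolation type with threshold $K$, and $N\ge4Kq/(q-s)$.

In particular, $K^*_{\mathbb R}\ge K_0$ and $K^*_{\mathbb C}\ge K_0$.

*Proof.* In both cases
$$kD_s\le D_s+(K-1)sq/2 .$$
In the first case this follows from Lemmas 4.2 and 4.1(a). In the second it follows from Lemma 4.1(a), because the Gram tuple is a fixed linear image of $M$. Rearranging gives
$$K-1\ge(k-1)\Big(2-\frac{s-1}{q}\Big).$$
Since $K$ is an integer, $K\ge K_0$. ∎

## 5 Optimality of RAI

**Theorem 5.1.**

(a) If $s\ge q$, then $K^*_{\mathbb R}=K^*_{\mathbb C}=k$. Moreover, RAI has the largest timely throughput among all strategies in the model of Section 2 whose scheme is defined on a Zariski dense set.

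(b) If $s<q$, then (2) has a complex orthogonal solution for every dataset outside a proper algebraic subset. Consequently
$$K_0\le K^*_{\mathbb C}\le K_{\rm RAI}\le K_0+1,$$
and $K^*_{\mathbb C}=K_0$ whenever $K_0$ is odd.

(c) If $s<q$, then (2) has a real orthogonal solution on a nonempty open set of real datasets.

*Proof.* (a) On a Zariski dense set, the functions $X_j^\top X_j$ are linearly independent. Every decodable set therefore has at least $k$ elements. No strategy can exceed throughput $R(k)$, and RAI attains it.

(b) and (c). There is nothing to solve if $t=0$, so assume $t\ge1$. We need the following lemma, proved in Appendix C.

**Lemma 5.2.** Let $s<q$, $t\ge1$ and $2tq\le(e+t)(s-1)$. For every $s\times q$ matrix polynomial $U$ of degree at most $e$ outside a proper algebraic subset, the following holds. If $Y$ is an $s\times q$ matrix polynomial of degree at most $t-1$ and $UY^\top=YU^\top$, then $Y=0$.

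Our $e$ and $t$ satisfy the hypothesis, since $e+t=k-1$. Consider the map
$$\Psi(U,O_1,\dots,O_k)=\big(O_j^\top U(\beta_j)\big)_{j\le k},$$
where $\deg U\le e$ and the $O_j$ are orthogonal. Its image is the set of datasets for which (2) is solvable.

Choose a real $U$ to which Lemma 5.2 applies. At $(U,I,\dots,I)$, the image of the differential of $\Psi$ consists of the tuples
$$\big(\dot U(\beta_j)+W_jU(\beta_j)\big)_j,\qquad \deg\dot U\le e,\quad W_j^\top=-W_j .$$
Suppose $(Y_j)_j$ is orthogonal to all these tuples under the entrywise bilinear pairing.

Varying $\dot U$ and using (1) gives $Y_j=c_jY(\beta_j)$ for a matrix polynomial $Y$ of degree at most $t-1$. Varying $W_j$ gives $\operatorname{tr}(W_jU(\beta_j)Y_j^\top)=0$ for all skew-symmetric $W_j$, so $U(\beta_j)Y(\beta_j)^\top$ is symmetric. Thus $UY^\top-YU^\top$ vanishes at $k$ points. Its degree is at most $e+t-1=k-2$, so it vanishes identically. Lemma 5.2 gives $Y=0$.

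The differential is therefore surjective, over both $\mathbb R$ and $\mathbb C$. By the implicit function theorem, the image of $\Psi$ has nonempty interior in either case, which proves (c). Over $\mathbb C$ the image is constructible by Chevalley's theorem, so it contains the complement of a proper algebraic subset. With Theorem 4.3, this proves (b). ∎

Part (c) shows that Theorem 4.3 is tight to within one even over $\mathbb R$. A stronger bound on $K^*_{\mathbb R}$ would have to use more than the positive measure of $\mathcal D$.

## 6 Real Data

### 6.1 Explicit Schemes

If invertible matrices replace the rotations, (2) becomes a linear system. Recall that $\tau=\lfloor(k-1)s/q\rfloor$. The next lemma is proved in Appendix D.

**Lemma 6.1.** Let $s<q$. For every dataset over $\mathbb F$ outside a proper algebraic subset, almost every solution $(T_j)\in(\mathbb F^{s\times s})^k$ of
$$\sum_jc_j\beta_j^{\,l}\,T_jX_j=0\qquad(0\le l<\tau)$$
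consists of invertible matrices.

By (1), such a solution gives a polynomial $U$ of degree at most $k-1-\tau$ with $U(\beta_j)=T_jX_j$.

We apply this also to *cross-product requests*. Here a chunk, coded or not, is a pair $(A,B)$ of $s\times q$ matrices, and $f_w(A,B)=A^\top Bw$. The other definitions are unchanged.

**Theorem 6.2.** Let $s<q$.

(a) For the requests $X^\top Xw$, we have $K^*_{\mathbb R}\le\min\{2k-1,\ 3k-1-2\tau\}$.

(b) For cross-product requests, the optimal recovery threshold over $\mathbb R$ and over $\mathbb C$ is exactly $2k-1-\tau$.

*Proof.* (a) Lagrange coding gives $2k-1$. For the other bound, take $T_j$ and $U$ as above. Let $Q_0$ be the symmetric polynomial of degree less than $k$ with $Q_0(\beta_j)=(T_jT_j^\top)^{-1}$, and put
$$Q(z)=Q_0(z)+\gamma\prod_j(z-\beta_j)\,I .$$
Every $\alpha_v$ exceeds every $\beta_j$, so all the $Q(\alpha_v)$ are positive definite for large $\gamma$. Store $\tilde X_v=Q(\alpha_v)^{1/2}U(\alpha_v)$. The results are values of $U^\top QUw$, which has degree at most $3k-2-2\tau$ and equals $X_j^\top X_jw$ at $\beta_j$.

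(b) Apply Lemma 6.1 to the $A_j$, so that $U(\beta_j)=T_jA_j$. Let $V$ have degree less than $k$ and satisfy $V(\beta_j)=T_j^{-\top}B_j$. Store $(U(\alpha_v),V(\alpha_v))$. The polynomial $U^\top Vw$ has degree at most $2k-2-\tau$ and equals $A_j^\top B_jw$ at $\beta_j$. This proves achievability.

For the converse, the proof of Lemma 4.2 applies unchanged with arbitrary $q\times q$ matrices in place of symmetric ones. The dimension $D_s$ becomes $s(2q-s)$. For $N>(K-1)(s+1)^K$, Lemma 4.1(b) then gives
$$(k-1)s(2q-s)\le(K-1)sq,$$
that is, $K\ge2k-1-\tau$. ∎

### 6.2 Numerical Comparison

Scenario 1 of the simulations in [1] has $n=15$, $r=10$, $k=50$, real chunks with $s=q=1000$, and $(\ell_g,\ell_b)=(10,3)$. The number $J$ of good workers in a round is $\mathrm{Bin}(15,1/2)$.

At most $45+7J$ results can arrive, so the Lagrange threshold $99$ requires $J\ge8$. Hence $R(99)\le1/2$. The RAI threshold is $50$, and giving every worker a full load already yields
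$$R(50)\ge\mathbb P(J\ge5)=1-\frac{1941}{32768}>0.94 .$$

The requests in that simulation are $X^\top(Xw-y)$, with one label vector $y\neq 0$ shared by all chunks. The threshold $50$ still holds if the master keeps one data-dependent scalar per coded chunk. To see this, put
$$M_v=\sum_jv^{j-1}X_j^\top X_j,\qquad b_v=\sum_jv^{j-1}X_j^\top y .$$
For almost every dataset, $M_v$ is invertible and $b_v\ne0$. Choose $\gamma_v>0$ and an orthogonal $O_v$ with $y=\gamma_vO_vM_v^{-1/2}b_v$, and store $\gamma_vO_vM_v^{1/2}$. The result is $\gamma_v^2(M_vw-b_v)$. The master divides by $\gamma_v^2$ and decodes as before.

## 7 Conclusion

With arbitrary encoders and fixed linear decoders, the optimal threshold of arbitrarily long codes for least-squares requests on almost every complex dataset is about $(2-s/q)k$ for $s\le q$. We determined it to within one result. For cross-product requests we determined it exactly, over the reals as well.

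Several questions remain open for $s<q$:

- There is a gap for real least-squares requests, and a gap of one over $\mathbb C$ when $K_0$ is even.
- For decoders not of interpolation type, our converse needs exponentially many coded chunks. The converse also bounds the recovery threshold, not the throughput of every strategy.
- We prove that the rotations in (2) exist but give no efficient way to find them. The other encoders use only linear algebra.

All our results assume exact arithmetic.

## Appendix

### A Counting Sections

We work on the complex projective line $\mathbb P^1$. A polynomial of degree at most $c$ is a global section of $\mathcal O(c)$. An algebraic family of subspaces of a vector bundle, defined for all but finitely many $z$, extends uniquely to a subbundle.

The Euler characteristic $\chi=\deg+\operatorname{rank}$ is additive in exact sequences. If $Z\subseteq\mathcal O^q$ is a subbundle of rank $\rho$ and degree $-b$, then $b\ge0$, its annihilator $Z^\perp\subseteq\mathcal O^q$ also has degree $-b$, and
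$$\chi\big(\mathrm{Hom}(Z,\mathcal O^q/Z)\big)=\rho(q-\rho)+qb .\tag{3}$$
For any bundle $E$ of rank $\rho$,
$$\chi\big((\mathrm{Sym}^2E)(c)\big)=(\rho+1)\deg E+(c+1)\rho(\rho+1)/2 .\tag{4}$$

**Lemma A.1** (standard). Let $\mathcal Y\to\mathbb P^1$ be a smooth morphism of quasi-projective varieties with relative tangent bundle $\mathcal T$. Let an algebraic group act on $\mathcal Y$, preserving each fiber. If a section $\sigma$ meets an open orbit in some fiber, then the scheme of sections has dimension at most $\chi(\sigma^*\mathcal T)$ at $\sigma$.

*Proof.* The tangent space to the scheme of sections at $\sigma$ is $H^0(\sigma^*\mathcal T)$ [10, I.2 and II.1]. The Lie algebra of the group gives global sections of $\sigma^*\mathcal T$ that span one fiber. In a splitting of $\sigma^*\mathcal T$ into line bundles, every summand thus has a nonzero section and hence nonnegative degree. So $\dim H^0=\chi$. ∎

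In each application, $\mathcal Y$ maps to a vector bundle over $\mathbb P^1$, which gives a morphism from the scheme of sections to a space of matrix polynomials. The scheme of sections has countably many components. Consequently, a constructible set of matrix polynomials has dimension at most $D$ if each member lifts to a section as in Lemma A.1 with $\chi\le D$.

### B Proof of Lemma 4.1

(a) Let $M\ne0$ have rank $\rho$ at a general point. Its column spaces define a subbundle $Z\subseteq\mathcal O^q$ of degree $-b$, and $M$ is a section of $(\mathrm{Sym}^2Z)(K-1)$. Its determinant as a form of size $\rho$ is nonzero. Counted with multiplicity, this determinant has
$$\delta=\rho(K-1)-2b\ge0$$
zeros.

Let the fiber of $\mathcal Y$ over $z$ consist of a $\rho$-dimensional subspace $Z_z\subseteq\mathbb C^q$ and an element of $\mathrm{Sym}^2Z_z\otimes\mathcal O(K-1)_z$. The nondegenerate elements form an open $GL_q$-orbit, which the section $(Z,M)$ meets. By (3) and (4),
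$$\chi=\rho(q-\rho)+qb-(\rho+1)b+\frac{K\rho(\rho+1)}2
=D_\rho+\frac{(K-1)\rho q}{2}-\frac{(q-\rho-1)\delta}{2}.\tag{5}$$
If $\rho\le s$, then $q-\rho-1\ge0$, so (5) is at most $D_s+(K-1)sq/2$.

Suppose $\rho>s$. A determinant vanishes to order at least the corank, so
$$N(\rho-s)\le\delta<Kq .$$
The assumption on $N$ gives $\rho-s<(q-s)/4$. Hence $q-\rho-1\ge q-s-2(\rho-s)>(q-s)/2$, and the subtracted term in (5) is at least
$$(q-s)N(\rho-s)/4\ge Kq(\rho-s).$$
The first two terms exceed their values at $\rho=s$ by at most $(\rho-s)q(K+1)/2\le Kq(\rho-s)$. The same bound on $\chi$ follows.

(b) Let $M\neq 0$ have general rank $\rho\le s$, with column and row bundles $Z,Z'$ of degrees $-b,-b'$. Then $M$ is a section of $(Z\otimes Z')(K-1)$ with nonzero determinant, so $b+b'\le\rho(K-1)$.

Let the fibers of $\mathcal Y$ consist of two $\rho$-dimensional subspaces and an element of their tensor product, twisted by $\mathcal O(K-1)$. The elements of full rank form an open orbit of $GL_q\times GL_q$. Here
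$$\chi=2\rho(q-\rho)+(q-\rho)(b+b')+K\rho^2\le\rho(2q-\rho)+(K-1)\rho q .$$
The right side is largest at $\rho=s$. ∎

### C Proof of Lemma 5.2

The hypotheses imply $e>t$. Let $\mathcal I$ be the constructible set of pairs $(U,Y)$ within the stated degree bounds such that $U$ has general rank $s$, $Y\ne0$ and $UY^\top=YU^\top$. We prove
$$\dim\mathcal I\le sq(e+1).\tag{6}$$
This suffices. Scaling $Y$ shows that every nonempty fiber of $\mathcal I$ over $U$ has positive dimension. The projection of $\mathcal I$ then has dimension less than $sq(e+1)$, which is the dimension of the space of all $U$. Those $U$ of general rank less than $s$ also form a proper algebraic subset.

*Step 1: a Lagrangian subbundle.* Give $\mathcal V=\mathcal O(e)^q\oplus\mathcal O(t-1)^q$ the symplectic form
$$\omega\big((x,y),(x',y')\big)=x\cdot y'-x'\cdot y,$$
with values in $\mathcal O(e+t-1)$. For $(U,Y)\in\mathcal I$, the $s$ rows of $(U\ \ Y)$ are pairwise $\omega$-orthogonal sections of $\mathcal V$.

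Let $Y$ have general rank $\rho$, so $1\le\rho\le s$. For general $z$, let $Z_z$ be the row space of $Y(z)$, and let $L_z$ be the sum of $Z_z^\perp\oplus0$ and the span of the $s$ rows. The space $L_z$ is isotropic and has dimension at least $(q-\rho)+\rho$, so it is Lagrangian.

Extend these spaces to subbundles $Z\subseteq\mathcal O^q$ and $L\subseteq\mathcal V$. By continuity, every fiber of $L$ is Lagrangian and contains both $Z_z^\perp\oplus0$ and the rows. Put
$$\bar L=L/Z^\perp(e),\qquad b=-\deg Z,\qquad\lambda=\deg\bar L .$$
The rows span $\bar L$ at a general point, and the projection $\bar L\to Z(t-1)$ is generically bijective. Therefore
$$b\ge0,\qquad\lambda\ge0,\qquad b+\lambda\le\rho(t-1).\tag{7}$$

*Step 2: an open orbit.* Let the fiber of $\mathcal Y$ over $z$ consist of:

- a $\rho$-dimensional subspace $Z_z\subseteq\mathbb C^q$;
- a Lagrangian $L_z\subseteq\mathcal V_z$ containing $Z_z^\perp\oplus0$;
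- vectors $(x_i,y_i)\in L_z$ for $i=1,\dots,s$.

Choosing $L_z$ amounts to choosing a Lagrangian in the $2\rho$-dimensional symplectic reduction by $Z_z^\perp\oplus0$. Thus $\mathcal Y$ is a vector bundle over a Lagrangian Grassmann bundle over $\mathbb P^1\times\mathrm{Gr}(\rho,q)$. It is smooth over $\mathbb P^1$, and Step 1 gives a section $\sigma$.

Three kinds of transformations generate an algebraic group acting on $\mathcal Y$:

- $GL_s$, acting by linear combinations of the $s$ vectors;
- $(x,y)\mapsto(g^{-\top}x,gy)$, for $g\in GL_q$;
- $(x,y)\mapsto(x+S(z)y,y)$, for symmetric $S$ of degree at most $e-t+1$.

Consider the open subset of a fiber where the $s$ vectors are independent and the $y_i$ span $Z_z$. There the vectors determine $Z_z$ and $L_z$. We claim that this subset is a single orbit.

Let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis. Using $GL_s$ and $GL_q$, arrange that $y_i=\mathbf e_i$ for $i\le\rho$ and $y_i=0$ for $i>\rho$. Isotropy gives $x_i\cdot\mathbf e_l=x_l\cdot\mathbf e_i$ for $i,l\le\rho$. Hence some symmetric $S$ satisfies $S\mathbf e_i=-x_i$ for $i\le\rho$, and applying it makes these $x_i$ zero.

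The remaining $x_i$ are independent, and by isotropy they lie in the span of $\mathbf e_{\rho+1},\dots,\mathbf e_q$. A matrix $g=\operatorname{diag}(I_\rho,g')$ takes them to $\mathbf e_{\rho+1},\dots,\mathbf e_s$. This proves the claim. Since $U$ has general rank $s$, the section $\sigma$ meets this orbit.

*Step 3: the count.* The bundle $\sigma^*\mathcal T$ has a filtration with quotients
$$\mathrm{Hom}(Z,\mathcal O^q/Z),\qquad(\mathrm{Sym}^2\bar L^*)(e+t-1),\qquad L^{\oplus s},$$
and $\deg L=\lambda+(q-\rho)e-b$. By (3) and (4),
$$\chi-sq(e+1)=\rho(q-\rho)+\frac{(e+t)\rho(\rho+1)}2-s\rho e+(q-s)b+(s-\rho-1)\lambda .$$
Both $q-s$ and $s-\rho-1$ are at most $q-\rho$. By (7), the last two terms sum to at most $(q-\rho)\rho(t-1)$. Therefore
$$\begin{aligned}
\frac{\chi-sq(e+1)}{\rho}&\le t(q-\rho)+\frac{(e+t)(\rho+1)}2-se\\
&=\Big[tq-\frac{(e+t)(s-1)}2\Big]-\frac{(s-\rho)(e-t)}2\ \le\ 0 .
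\end{aligned}$$
This holds for every $\rho$, so Appendix A gives (6). ∎

### D Proof of Lemma 6.1

The case $\tau=0$ is trivial. Otherwise put $e=k-1-\tau$.

We first check the classical fact that a general $s\times q$ matrix polynomial $U$ of degree at most $e$ has no nonzero right null vector of degree less than $\tau$. We may assume that $U$ has general rank $s$. Such a null vector defines a line subbundle $Z\subseteq\mathcal O^q$ of degree $-b$ with $b\le\tau-1$, and the rows of $U$ are sections of $Z^\perp(e)$.

Let the fibers of $\mathcal Y$ consist of a line and $s$ vectors in its annihilator, twisted by $\mathcal O(e)$. The points with independent vectors form an open $GL_q$-orbit. Here $\chi=q-1+qb+s\big((q-1)(e+1)-b\big)$, so
$$\chi-sq(e+1)=q-1+(q-s)b-s(e+1)\le q\tau-s(k-1)-1<0 .$$
By Appendix A, these $U$ lie in a proper algebraic subset.

Now repeat the differential computation of Theorem 5.1 for the map $(U,T_1,\dots,T_k)\mapsto(T_j^{-1}U(\beta_j))_j$, with $T_j\in GL_s(\mathbb C)$. The $W_j$ are now arbitrary matrices. A tuple orthogonal to the image therefore gives a polynomial $Y$ of degree less than $\tau$ with $U(\beta_j)Y(\beta_j)^\top=0$ for every $j$. Since $\deg(UY^\top)\le k-2$, we get $UY^\top=0$, and so $Y=0$ for general $U$.

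Thus every dataset outside a proper algebraic subset admits a complex solution with all $T_j$ invertible. For such a dataset, $\prod_j\det T_j$ is a nonzero polynomial on the linear space of complex solutions. If the dataset is real, that space is the complexification of the real solution space, so the polynomial is nonzero there too. In either case it vanishes only on a set of solutions of measure zero. ∎
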